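# Uniform-in-Weights Nearest-Neighbor Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the standardized sup-norm random error of a one-sided nearest-neighbor estimator on the line can be made when its weights are chosen after seeing the data. The density is positive and Lipschitz, and the error is that of the estimated reciprocal density. The neighbors are grouped into $p$ blocks of size $m$, with $m/\log n\to\infty$, and each block receives an arbitrary real weight. Set $\lambda=pm/n$. If $\lambda\log(ep)\to0$, the infimum of the error over all weights is equivalent in probability to $\{2\log(1/(\lambda\log(ep)))\}^{1/2}$, uniformly in the bandwidth. The classical constant therefore survives even when the parameters far outnumber the disjoint windows. If the weights may differ between $\nu$ data-dependent intervals and $p\ge(\log n)^{10}$, the same statement holds with $\lambda\nu$ in place of $\lambda$. The proof rests on a new transport inequality for data-dependent filters of Gaussian white noise, valid on lattices of any dimension.

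*AMS 2020 Classification:* 62G07, 62G20, 62G30, 60F05, 60G15, 60E15.

*Keywords and phrases:* Nearest-neighbor estimator, law of the logarithm, data-driven weights, transport inequality, random circulant matrix.

## 1 Introduction and Results

Let $X_1,X_2,\dots$ be independent real random variables with distribution function $\mathbb F$, and let $\mathbb F_n$ be the empirical distribution function of the first $n$. Fix compact intervals $I$ and $J$ of positive length, with $I$ in the interior of $J$. We assume throughout:

(H) On $J$, the function $\mathbb F$ has a positive Lipschitz density $f$.

For $\lambda>0$, put
$$R_{n,\lambda}(x):=\inf\{h>0:\mathbb F_n(x+h)-\mathbb F_n(x)\ge\lambda\},$$
and define $R_\lambda(x)$ in the same way from $\mathbb F$. The nearest-neighbor [NN] estimator is $f_{n,\lambda}:=\lambda/R_{n,\lambda}$, with centering $M_\lambda:=\lambda/R_\lambda$. Ouadah [21], who needs only continuity and positivity of $f$, proved that if $a_n\le b_n\to0$ and $na_n/\log n\to\infty$, then
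$$\sup_{\lambda\in[a_n,b_n]}\left|\Big\{\frac{n\lambda}{2\log(1/\lambda)}\Big\}^{1/2}\sup_{x\in I}\pm\frac{f_{n,\lambda}(x)-M_\lambda(x)}{f(x)}-1\right|=o_{\mathbb P}(1).\tag{1}$$

What distinguishes (1) from other uniform-in-bandwidth results is its lower half: no bandwidth, however it depends on the data, makes the standardized error smaller. A bandwidth is a single parameter. We ask what happens when the whole weighting of the neighbors is left to the data.

Fix an integer $m=m_n\ge1$ and set $\delta:=m/n$. For $w\in\mathbb R^p$, with $R_{n,0}=R_0=0$, define
$$S_{n,w}(x):=\frac1\delta\sum_{j=1}^pw_j\{R_{n,j\delta}(x)-R_{n,(j-1)\delta}(x)\},$$
and define $S_w(x)$ likewise from $R_\lambda$. Every linear combination of the distances to the $m$-th, $2m$-th, …, $pm$-th right-hand neighbors has this form. The bandwidth is $\lambda:=p\delta$. When $\sum_jw_j=1$, the weighted NN estimator is $f_{n,w}:=1/S_{n,w}$, with centering $M_w:=1/S_w$. Equal weights give back $f_{n,\lambda}$.

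For $w\ne0$, with Euclidean norm $\|w\|$, the standardized error is
$$Z_{n,w}(x):=\frac{\sqrt m\,f(x)}{\|w\|}\{S_{n,w}(x)-S_w(x)\}.$$
Let $\nu=\nu_n\ge1$ be an integer. Let $\mathcal W(p)$ be the set of functions $w:I\to\mathbb R^p\setminus\{0\}$ which are constant on each member of some partition of $I$ into at most $\nu$ intervals. Thus $\nu=1$ means that one vector of weights serves for all $x$. Set
$$\mathcal E_n^+(p):=\inf_{w\in\mathcal W(p)}\sup_{x\in I}Z_{n,w(x)}(x),\qquad \mathcal E_n(p):=\inf_{w\in\mathcal W(p)}\sup_{x\in I}|Z_{n,w(x)}(x)|,$$
and
$$K_n(p):=\frac{1}{\lambda\,\nu\log(ep)}.$$
The infima are taken after the sample has been drawn. Probabilities are outer probabilities where necessary.

**Theorem 1** *Assume (H). Let $m$, $\nu$ and $p_n$ be such that, as $n\to\infty$,*
$$m/\log n\to\infty\quad\text{and}\quad K_n(p_n)\to\infty.\tag{2}$$
*Let $\mathcal P_n:=\{1,\dots,p_n\}$ if $\nu=1$, and $\mathcal P_n:=\{p\le p_n:p\ge(\log n)^{10}\}$ if $\nu>1$. Then*
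$$\sup_{p\in\mathcal P_n}\left|\frac{\mathcal E_n(p)}{\{2\log K_n(p)\}^{1/2}}-1\right|=o_{\mathbb P}(1),\tag{3}$$
*and the same holds for $\mathcal E_n^+(p)$. The lower bound in these statements is uniform over all $p\le p_n$, whatever $\nu$.*

For nonnegative weights, this takes the form of (1). Let $\Sigma_p$ be the set of probability vectors in $\mathbb R^p$.

**Corollary 1** *Assume (H), $m/\log n\to\infty$, $\lambda_n:=p_n\delta\to0$ and $\log\log(ep_n)=o(\log(1/\lambda_n))$. Then*
$$\sup_{p\le p_n}\left|\inf_{w\in\Sigma_p}\Big\{\frac{m}{2\|w\|^2\log(1/\lambda)}\Big\}^{1/2}\sup_{x\in I}\pm\frac{f_{n,w}(x)-M_w(x)}{f(x)}-1\right|=o_{\mathbb P}(1).$$

For real weights, the last assumption of Corollary 1 marks the exact limit of validity of the constant $1$.

**Corollary 2** *Assume (H), $\nu=1$, $m/\log n\to\infty$, $\lambda_n:=p_n\delta\to0$ and $\log\log(ep_n)/\log(1/\lambda_n)\to\kappa\in[0,\infty]$. Then*
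$$\frac{\mathcal E_n(p_n)}{\{2\log(1/\lambda_n)\}^{1/2}}\xrightarrow{\ \mathbb P\ }\{\max(1-\kappa,0)\}^{1/2}.$$

**Remark 1** 1° Take $m=\lceil(\log n)^2\rceil$ and $\lambda\sim n^{-1/5}$. There are about $n^{4/5}/(\log n)^2$ free weights, against $n^{1/5}$ disjoint windows. Nevertheless, under Corollary 1, a band for $M_w$ of half-width $cf(x)\|w\|\{2\log(1/\lambda)/m\}^{1/2}$ with $c<1$ has coverage tending to $0$, for every data-driven $w\in\Sigma_p$.

2° Local parameters behave differently. In the same example, let $\nu\sim\lambda^{-\gamma}$ with $0\le\gamma<1$. By (3), the constant becomes $\sqrt{1-\gamma}$. Some lower bound on $p$ is needed here, since for $p=1$ the weights cannot change $|Z_{n,w}|$.

3° With $m=\lceil(\log n)^2\rceil$, we have $\kappa=0$ if and only if $\log(1/\lambda_n)/\log\log n\to\infty$. This condition is classical for almost sure laws (see Deheuvels and Mason [7]), and [21] shows that (1) does not need it. It comes back, for convergence in probability, once all real weights are allowed.

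4° Only the lower half of (1) extends in this way. Lemma 4 below shows that, at a single point, the supremum of $Z_{n,w}$ over $w$ is of order $\sqrt p$ when $p\to\infty$.

5° The weights that we use to go below the classical constant oscillate and change sign. They show that the lower bound is sharp, and are not proposed as estimators. We do not treat multivariate NN estimators or blocks of size $O(\log n)$.

Weighted NN rules go back to Stone [26]; for densities, see Biau et al. [5]. Einmahl and Mason [10] and Viallon [28] obtained uniform-in-bandwidth results for a fixed kernel. The functional limit laws of Deheuvels and Ouadah [8], from which (1) is derived, reach compact families of kernels, such as those with common support and uniformly bounded variation. More recent sup-norm bounds for NN methods (Jiang [11], Portier [22], Zhao and Lai [30]) concern rates. We know of no earlier limit law that is uniform over all weights.

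The difficulty is that a union bound over a net of the unit sphere costs $e^{cp}$, which the $1/\lambda$ disjoint windows cannot pay for. Indeed, when $p>1/\lambda$, a suitable $w\neq0$ cancels the error on any $1/\lambda$ given windows. One must use the overlaps between windows. This is the purpose of our second theorem.

Let $d\ge1$ and $1\le p\le\ell$ be integers. Put $\mathbb G:=(\mathbb Z/\ell\mathbb Z)^d$, $V:=\{1,\dots,p\}^d$ and $k:=p^d$. For $w\in\mathbb R^V$ and $y\in\mathbb R^{\mathbb G}$, set
$$(T_wy)_i:=\sum_{j\in V}w_jy_{i+j}.$$
Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 2** *Let $g$ be a standard Gaussian vector in $\mathbb R^{\mathbb G}$, and let $w$ be a random unit vector of $\mathbb R^V$, depending on $g$ in any way. Let $A$ be an event with $\mathbb P(A)\ge e^{-u}$. Let $\tau$ be uniform on $\mathbb G$ and independent of $(g,w,1_A)$. Then the conditional law $\mu$ of $(T_wg)_\tau$ given $A$ satisfies*
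$$W_2^2(\mu,N(0,1))\le C\Big(\frac p\ell\Big)^d\big\{u+\log(ep)+\log^{d+1}(e\ell/p)\big\},\tag{4}$$
*where $C$ depends only on $d$.*

**Corollary 3** *Suppose that $K:=\ell^d/(k\log(ep))\to\infty$, with $d$ fixed. Then*
$$\min_{\|w\|=1}\max_{i\in\mathbb G}(T_wg)_i\ge(1-o_{\mathbb P}(1))\sqrt{2\log K}.$$
*If $d=1$, then $\min_{\|w\|=1}\max_i|(T_wg)_i|=(1+o_{\mathbb P}(1))\sqrt{2\log K}$.*

The second assertion shows that the term $\log(ep)$ cannot be dropped from (4).

For *independent* windows, the near-normality of projections is a theme of projection pursuit. See Diaconis and Freedman [9] and Bickel, Kur and Nadler [6], and, for Wasserstein bounds over all directions, Montanari and Zhou [20] and Bartl and Mendelson [3]. For sliding windows, quadratic functionals are studied by Meckes [19], where a logarithmic factor also appears, and by Krahmer, Mendelson and Rauhut [14]. A logarithm of the ratio of constraints to parameters is familiar from Spencer's theorem [25].

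Our proof uses the sequential couplings of Marton [17] and Talagrand [27]. It also uses the principle that an adaptive choice costs at most its information content (Russo and Zou [24]; see [2, 15] for multiscale versions). The new step is to reveal the filter and the noise together, one frequency cell at a time, in decreasing order of the filter's gain.

Theorem 2 is proved in §2.1, and §2.2 lists some standard tools. We treat the Gaussian case in §2.3 and return to the sample in §2.4.

## 2 Proofs

Constants $c$ and $C$ may change from line to line. They depend only on $d$ in §§2.1–2.3, and may depend on $f$, $I$ and $J$ in §2.4.

### 2.1 A Uniform-in-Weights Transport Inequality

**Fact 1** (Talagrand [27]) *Suppose that $Y$ has density $\varphi$ with respect to the standard Gaussian law on a Euclidean space. Then $Y$ can be coupled with a standard Gaussian vector $Y'$ so that $\mathbb E\|Y-Y'\|^2\le2\,\mathbb E\log\varphi(Y)$.*

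Optimal couplings can be chosen measurably in a parameter (Villani [29], Corollary 5.22).

**Lemma 1** *There is an orthogonal decomposition of $\mathbb R^{\mathbb G}$ into translation-invariant subspaces $E_a$, $a\in(\mathbb Z/p\mathbb Z)^d$, of dimension at most $C(\ell/p)^d$, and there are seminorms $b_a$ on $\mathbb R^V$, with the following properties. Write $\Pi_a$ for the projection onto $E_a$.*

*(i) We have $\sum_ab_a(w)^2\le2^dk\|w\|^2$ and $\|T_w\Pi_a\|\le Cb_a(w)$.*

*(ii) For $0<\varepsilon\le1/2$, the set $\{T_w\Pi_a:b_a(w)\le1\}$ contains an $\varepsilon$-net, in operator norm, with at most $\exp\{C\log^{d+1}(1/\varepsilon)\}$ elements.*

**Proof.** The operator $T_w$ has Fourier multiplier $\hat w(\theta)=\sum_jw_je^{\mathrm i\langle j,\theta\rangle}$, where $\theta\in(2\pi/\ell)\mathbb G$. Put $\theta_a:=2\pi a/p$. Assign each pair $\{\theta,-\theta\}$ to an index $a$ such that one of its members equals $\theta_a+2\pi z/p$ modulo $2\pi$, with $z\in[-\frac12,\frac12]^d$. Let $E_a$ be the space, possibly $\{0\}$, of real vectors whose Fourier transform is carried by the pairs assigned to $a$. Its dimension is at most $2(\ell/p+1)^d$.

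For a multi-index $r\in\mathbb N^d$, set
$$c_{a,r}(w):=\sum_{j\in V}w_j(j/p)^re^{\mathrm i\langle j,\theta_a\rangle},\qquad b_a(w)^2:=\sum_r2^{-|r|}|c_{a,r}(w)|^2.$$
Parseval's identity on $(\mathbb Z/p\mathbb Z)^d$ gives $\sum_a|c_{a,r}(w)|^2\le k\|w\|^2$, and hence the first part of (i). Next,
$$\hat w(\theta_a+2\pi z/p)=\sum_r\frac{(2\pi\mathrm iz)^r}{r!}c_{a,r}(w).$$
By the Cauchy–Schwarz inequality, this is at most $Cb_a(w)$ in modulus, and the terms with $|r|\ge R$ contribute at most $Ce^{-R}b_a(w)$. Since $|\hat w(-\theta)|=|\hat w(\theta)|$, this completes (i).

For (ii), take $R=\lceil C\log(1/\varepsilon)\rceil$. If $b_a(w)\le1$, the vector $(2^{-|r|/2}c_{a,r}(w))_{|r|<R}$ lies in a unit ball of real dimension at most $2R^d$. When two such vectors are within $c\varepsilon$, the corresponding operators are within $\varepsilon$. A volume bound gives a net with at most $(C/\varepsilon)^{2R^d}$ elements. $\square$

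**Proof of Theorem 2.** All probabilities and expectations in this proof are conditional on $A$. The law of $g$ then has density at most $e^u$ with respect to the standard Gaussian law. Put $\varepsilon:=\frac12(p/\ell)^d$.

*Step 1: labels.* Let $\beta_a$ be the least element of $\{1,2,4,\dots\}$ which is at least $b_a(w)$. Let $\tilde T_a$ be $\beta_a$ times a point of the net of Lemma 1(ii) nearest to $T_w\Pi_a/\beta_a$. Then
$$\sum_a\beta_a^2\le Ck,\qquad\|T_w\Pi_a\|\le C\beta_a,\qquad\|T_w\Pi_a-\tilde T_a\|\le\varepsilon\beta_a.\tag{5}$$
List the indices as $a_1,\dots,a_k$ in nonincreasing order of $\beta_a$, breaking ties by a fixed rule. Define
$$B_s:=\beta_{a_s}^2,\qquad\Lambda_s:=(a_s,\beta_{a_s},\tilde T_{a_s}),\qquad Y_s:=\Pi_{a_s}g.$$
Set $B_{k+1}:=0$, and let $B_0:=Ck$ be the deterministic bound in (5). The labels $\Lambda_s$ take values in a fixed set of at most $e^h$ elements, where
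$$1\le h\le C\{\log(ep)+\log^{d+1}(e\ell/p)\}.$$

*Step 2: a weighted entropy bound.* Reveal $\Lambda_1,Y_1,\Lambda_2,Y_2,\dots$ in this order. Let $\pi_s$ be the conditional probability, given what precedes it, of the observed value of $\Lambda_s$. Let $\varphi_s$ be the conditional density of $Y_s$, given what precedes it, with respect to the standard Gaussian law on $E_{a_s}$.

Fix values of the first $s$ labels, and consider the law of $(Y_1,\dots,Y_s)$ restricted to the event that the labels take these values. On that event the $Y_r$ are fixed orthogonal projections of $g$. This measure is therefore dominated by $e^u$ times the standard Gaussian law on $E_{a_1}\oplus\dots\oplus E_{a_s}$. In particular, the densities $\varphi_r$ exist. The density of the measure is $\prod_{r\le s}\pi_r\varphi_r$, so that, almost surely,
$$\sum_{r\le s}\log\varphi_r(Y_r)\le u+\sum_{r\le s}\log(1/\pi_r).\tag{6}$$
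The variables $\log(1/\pi_r)$ and the negative parts of $\log\varphi_r(Y_r)$ are integrable. By (6), all the terms are integrable. Multiply (6) by $B_s-B_{s+1}\ge0$ and sum over $s$, to get
$$\sum_sB_s\log\varphi_s(Y_s)\le B_1u+\sum_sB_s\log(1/\pi_s).$$

Given what precedes $\Lambda_s$, the event $\log(1/\pi_s)>h+x$ has probability at most $e^{-x}$. The variable $B_{s-1}$ is known at that time, and $B_s\le B_{s-1}$. Hence
$$\mathbb E\{B_s\log(1/\pi_s)\}\le h\,\mathbb EB_s+\mathbb EB_{s-1}.$$
In view of (5), we obtain
$$\mathbb E\sum_sB_s\log\varphi_s(Y_s)\le Ck(u+h).\tag{7}$$

*Step 3: coupling.* After revealing $Y_s$, use independent randomization to draw $Y'_s\in E_{a_s}$ from the coupling of Fact 1 for $\varphi_s$. The earlier randomizations do not alter the conditional law of $Y_s$. Thus $Y_s'$ is standard Gaussian on $E_{a_s}$, given $\Lambda_1,\dots,\Lambda_s$ and all $Y_r,Y'_r$ with $r<s$. Since $B_s$ is determined by $\Lambda_s$, (7) gives
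$$\mathbb E\sum_sB_s\|Y_s-Y'_s\|^2\le Ck(u+h).$$

Put $\xi:=\sum_s\tilde T_{a_s}Y'_s$. Then
$$T_wg-\xi=\sum_s\big\{T_w(Y_s-Y'_s)+(T_w\Pi_{a_s}-\tilde T_{a_s})Y'_s\big\},$$
and the $s$-th summand lies in $E_{a_s}$. Orthogonality, (5) and the bound on $\dim E_a$ yield
$$\mathbb E|(T_wg)_\tau-\xi_\tau|^2=\ell^{-d}\,\mathbb E\|T_wg-\xi\|^2\le C(p/\ell)^d(u+h)+C\varepsilon^2.\tag{8}$$

*Step 4: $\xi_\tau$ is nearly normal.* Fix $i\in\mathbb G$. By translation invariance, $(\tilde T_{a_s}Y'_s)_i$ is conditionally centered Gaussian with variance $\ell^{-d}\|\tilde T_{a_s}\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. These variances add up to $v:=\ell^{-d}\|\sum_a\tilde T_a\|_{\rm HS}^2$. We have $\ell^{-d}\|T_w\|_{\rm HS}^2=1$ and, by (5),
$$\ell^{-d}\Big\|T_w-\sum_a\tilde T_a\Big\|_{\rm HS}^2\le\ell^{-d}\varepsilon^2\sum_a\beta_a^2\dim E_a\le C_1^2\varepsilon^2 .$$
Hence $|\sqrt v-1|\le C_1\varepsilon$. Successive conditioning gives $\mathbb E\exp(\mathrm it\xi_i+t^2v/2)=1$ for all real $t$.

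Let $\zeta$ be an independent standard normal variable and put $\sigma:=1+C_1\varepsilon$. The last identity shows that
$$\sigma^{-1}\{\xi_\tau+(\sigma^2-v)^{1/2}\zeta\}$$
is exactly standard normal. Its mean square distance from $\xi_\tau$ is at most $C\varepsilon$. Together with (8), this proves (4). $\square$

### 2.2 Further Tools

**Fact 2** *Let $g$ be a standard Gaussian vector.*

*(i) If $\Psi$ is 1-Lipschitz, then $\mathbb E\exp\{t(\Psi(g)-\mathbb E\Psi(g))\}\le e^{t^2/2}$ for all $t$. Hence $\mathbb P\{\Psi(g)>\mathbb E\Psi(g)+x\}\le e^{-x^2/2}$ for $x\geq0$ (see [4], Chapter 5).*

*(ii) For closed symmetric convex sets $A_1,\dots,A_r$, we have $\mathbb P(g\in\bigcap_jA_j)\ge\prod_j\mathbb P(g\in A_j)$ (Royen [23]).*

*(iii) For such a set $A$ and an orthogonal projection $\Pi$, we have $\mathbb P(\Pi g\in A)\ge\mathbb P(g\in A)$ (Anderson [1]).*

Let $\Gamma_a$ be the partial sums of independent standard exponential variables, with $\Gamma_0=0$. Set
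$$U_{(a)}:=\Gamma_a/\Gamma_{n+1},\qquad\gamma_a:=(\Gamma_a-\Gamma_{a-m}-m)/\sqrt m\quad(a\ge m).$$
The $U_{(a)}$, $1\le a\le n$, are distributed as uniform order statistics.

**Fact 3** *Suppose that $m/\log n\to\infty$.*

*(i) For large $n$, $\mathbb P(|\gamma_a|>3\sqrt{\log n})\le n^{-4}$. The quantities $\max_a|U_{(a)}-a/n|$ and $|n/\Gamma_{n+1}-1|$ are $O_{\mathbb P}(n^{-1/2})$, and $\max_a(U_{(a+1)}-U_{(a)})=O_{\mathbb P}(n^{-1}\log n)$.*

*(ii) There are universal constants $c_0,C_0>0$ and a standard normal variable $g$, which is a function of $\gamma_m$, such that $|\gamma_m-g|\le C_0(1+\gamma_m^2)/\sqrt m$ whenever $|\gamma_m|\le c_0\sqrt m$.*

*(iii) On a suitable probability space, there is a Wiener process $W$ with $\max_{a\le n}|\Gamma_a-a-W(a)|=O_{\mathbb P}(\log n)$.*

Part (i) follows from Bernstein's inequality and Kolmogorov's maximal inequality. Parts (ii) and (iii) are due to Komlós, Major and Tusnády [12, 13]; for (ii), see also Mason and Zhou [18].

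### 2.3 Proof of Theorem 1 – I: Gaussian Noise

Our first lemma gives the lower bound, in a form that tolerates a small non-Gaussian perturbation.

**Lemma 2** *Let $0<\varepsilon<1/2$. Let $(g_i,\eta_i)$, $i\in\mathbb G$, be independent pairs, with $g_i$ standard normal, $\mathbb E\eta_i=0$ and $|\eta_i|\le\varepsilon(1+|g_i|)$. Suppose that $K:=\ell^d/(k\log(ep))$ exceeds a constant depending on $\varepsilon$ and $d$. Then, with probability at least $1-2/K$, every unit vector $w$ satisfies*
$$\#\big\{i:(T_w(g+\eta))_i\ge(1-C\varepsilon)\sqrt{2\log K}\big\}>\ell^d/K.$$

**Proof.** Since $(\ell/p)^d=K\log(ep)\ge K$, the right-hand side of (4) is at most $\rho:=CK^{-1}\log^{d+1}K$ whenever $u\le\log K$. Let $\zeta$ denote a standard normal variable, and put
$$t:=(1-\varepsilon)\sqrt{2\log K},\qquad P:=\mathbb P(\zeta>t+1),\qquad s:=\lceil\ell^dK^{-1+\varepsilon/2}\rceil.$$
For large $K$ we have $P\ge K^{-1+\varepsilon}$, so that $P>2\rho$ and $P\ell^d/2\ge2s$. Moreover, $s>\ell^d/K\ge k$.

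*The Gaussian part.* Let $A$ be the event that some unit $w$ has fewer than $P\ell^d/2$ indices $i$ with $(T_wg)_i\ge t$. This condition is open in $w$. On $A$, we can therefore select such a $w$ measurably from a countable dense set. If $\mathbb P(A)\ge1/K$, Theorem 2 couples $(T_wg)_\tau$ with $\zeta$, conditionally on $A$, and gives
$$P\le\mathbb P\{(T_wg)_\tau\ge t\mid A\}+\mathbb P\{|(T_wg)_\tau-\zeta|>1\mid A\}\le P/2+\rho.$$
This is a contradiction. Hence, with probability at least $1-1/K$, every unit $w$ has at least $2s$ indices with $(T_wg)_i\ge t$.

*The perturbation.* Define the seminorm
$$\Psi(y):=\max_{\|w\|=1}\ \max_{S\subset\mathbb G,\ \#S=s}\ \frac1s\sum_{i\in S}|(T_wy)_i|.$$
It is 1-Lipschitz, because $\|T_w\|\le\sqrt k\le\sqrt s$. Let $w$ be a measurable maximizer for $y=g$. Couple $X:=(T_wg)_\tau$ with $\zeta$ by Theorem 2, with $u=0$. For $r:=\sqrt{2\log K}+1$, we get
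$$\mathbb E\Psi(g)\le r+\frac{\ell^d}s\,\mathbb E(|X|-r)_+\le r+K^{1-\varepsilon/2}\big\{\mathbb E(|\zeta|-r+1)_++\mathbb E(X-\zeta)^2\big\}.$$
The expression in braces is at most $1/K+\rho$. Thus $\mathbb E\Psi(g)\le r+1$ for large $K$.

We now apply the usual symmetrization and contraction arguments (see [16], Chapters 4 and 6). Let $\sigma_i$ be independent random signs, and let $\Phi$ be a nonnegative convex function on $\mathbb R^{\mathbb G}$. Then
$$\mathbb E\Phi(\eta)\le\mathbb E\Phi\big((2\sigma_i\eta_i)_i\big)\le\mathbb E\Phi\big((2\varepsilon\sigma_i(1+|g_i|))_i\big)\le\mathbb E\Phi(C_2\varepsilon g),$$
with $C_2:=2(1+\sqrt{\pi/2})$. The last step uses convexity and $\sigma_i=\sqrt{\pi/2}\;\mathbb E(\sigma_i|g_i|\mid\sigma_i)$. Take $\Phi=\exp\{\sqrt{2\log K}\,\Psi/(C_2\varepsilon)\}$ and use Fact 2(i). With probability at least $1-1/K$, we obtain
$$\Psi(\eta)\le C_2\varepsilon\{\mathbb E\Psi(g)+\sqrt{2\log K}\}\le C\varepsilon\sqrt{2\log K}.$$

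For every unit $w$, fewer than $s$ indices satisfy $|(T_w\eta)_i|>\Psi(\eta)$. Removing them from the $2s$ indices found above leaves more than $s$. $\square$

The upper bound comes from a search over frequencies. Let $d=1$ and $D:=\lfloor p^{1/8}\rfloor$. For $1\le r\le D$, put
$$\omega_r:=2\pi rD/p,\qquad w_j^{(r)}:=(2/p)^{1/2}\cos(j\omega_r),\quad1\le j\le p.$$
For large $p$, these are unit vectors. Their total variation $\operatorname{var}(w):=|w_1|+\sum_{j<p}|w_{j+1}-w_j|+|w_p|$ satisfies
$$\operatorname{var}(w^{(r)})\le Cp^{-1/4}.\tag{9}$$

**Lemma 3** *Let $d=1$, let $\ell$ be large, and suppose that $p\ge\frac12(\log\ell)^{10}$ and $K:=\ell/(p\nu\log(ep))\ge2$. Partition $\mathbb G$ into $\nu$ arcs of length at most $2\ell/\nu$. With probability at least $1-2/\ell$, for each arc there is an $r\le D$ such that*
$$|(T_{w^{(r)}}g)_b|\le\sqrt{2\log K}+C\quad\text{for all $b$ in the arc}.$$

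**Proof.** Write $T_r:=T_{w^{(r)}}$. We have
$$(T_rg)_b=(2/p)^{1/2}\operatorname{Re}\Big\{e^{-\mathrm ib\omega_r}\sum_{a=b+1}^{b+p}e^{\mathrm ia\omega_r}g_a\Big\}.$$
By Doob's inequality, the maximum of $|(T_rg)_b|$ over a run of $p$ consecutive values of $b$ has expectation at most $8$. By Fact 2(i), it exceeds $t:=8+\{2\log(600K)\}^{1/2}$ with probability at most $1/(600K)$. An arc is covered by at most $3K\log(ep)$ runs. Fact 2(ii) then gives
$$\mathbb P\Big\{\max_{b\in\text{arc}}|(T_rg)_b|\le t\Big\}\ge\Big(1-\frac1{600K}\Big)^{3K\log(ep)}\ge(ep)^{-1/100}.\tag{10}$$

Let $\Pi^{(r)}$ be the projection onto the frequencies lying at distance less than $\pi D/p$ from $\pm\omega_r$. These bands are disjoint, so the vectors $\Pi^{(r)}g$ are independent. By Fact 2(iii), the bound (10) holds with $\Pi^{(r)}g$ in place of $g$. The probability that, for some arc, all $D$ of these independent trials fail is at most
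$$\nu\exp\{-D(ep)^{-1/100}\}\le\ell\exp\{-c(\log\ell)^{1.15}\}\le1/\ell.$$

It remains to bound the contribution of the other frequencies. Summing geometric series, we see that $|\hat w^{(r)}(\theta)|\le Cp^{-1/2}/\operatorname{dist}(\theta,\pm\omega_r)$. Each coordinate of $T_r(g-\Pi^{(r)}g)$ therefore has variance at most
$$\frac{C}{p\ell}\Big\{\Big(\frac pD\Big)^2+\frac{\ell p}D\Big\}\le\frac CD.$$
Since $D\ge c(\log\ell)^{5/4}$, all these $\ell D$ coordinates are at most $1$ in absolute value with probability at least $1-1/\ell$. Finally, $t+1\le\sqrt{2\log K}+C$. $\square$

**Proof of Corollary 3.** The lower bound is Lemma 2 with $\eta=0$. Let $d=1$. If $p\ge(\log\ell)^{10}$, the upper bound is Lemma 3 with $\nu=1$. Otherwise $\log K\sim\log\ell$, and any fixed unit vector will do. $\square$

### 2.4 Proof of Theorem 1 – II: The Sample

Let $Q$ be the quantile function of $\mathbb F$, and represent the order statistics as $X_{(a)}=Q(U_{(a)})$. Under (H), the function $q:=Q'=1/f(Q)$ is Lipschitz and bounded away from $0$ and $\infty$ on a neighborhood of $\mathbb F(I)$. By (2), $p_n\delta\to0$. Hence, with probability tending to one, all arguments of $q$ below lie in that neighborhood.

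**Lemma 4** *Assume (2), and put $i:=n\mathbb F_n(x)$. Uniformly over $p\le p_n$, unit vectors $w\in\mathbb R^p$ and $x\in I$,*
$$Z_{n,w}(x)=f(x)\sum_{j=1}^pw_j\,q\Big(\frac{i+jm}n\Big)\gamma_{i+jm}+O_{\mathbb P}(\lambda^{1/2})+O_{\mathbb P}\Big(\frac{|w_1|\log n}{\sqrt m}\Big).\tag{11}$$
*The last term is absent when $x=X_{(i)}$.*

**Proof.** Put $t_0:=\mathbb F(x)$, and $t_j:=U_{(i+jm)}$ for $j\ge1$. Then
$$R_{n,j\delta}(x)=Q(t_j)-x,\qquad R_{j\delta}(x)=Q(t_0+j\delta)-x.$$
By Fact 3(i), $t_j=(i+jm)/n+O_{\mathbb P}(n^{-1/2})$ uniformly, including for $j=0$.

Let $\Delta_j:=t_j-t_{j-1}-\delta$. For $j\ge2$, and also for $j=1$ when $x=X_{(i)}$, we have
$$\frac{\sqrt m}\delta\Delta_j=\gamma_{i+jm}+\Big(\frac n{\Gamma_{n+1}}-1\Big)(\gamma_{i+jm}+\sqrt m)=\gamma_{i+jm}+O_{\mathbb P}(\delta^{1/2}).$$
For general $x$, the case $j=1$ carries the additional term $-nm^{-1/2}(t_0-U_{(i)})=O_{\mathbb P}(m^{-1/2}\log n)$. In particular, with probability tending to one, $|\Delta_j|\le\delta$ for all $x$ and $j$.

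Splitting the first integral below at $t_{j-1}+\delta$, and using that $q$ is Lipschitz, we get
$$\int_{t_{j-1}}^{t_j}q-\int_{t_0+(j-1)\delta}^{t_0+j\delta}q=q\Big(\frac{i+jm}n\Big)\Delta_j+O_{\mathbb P}(\delta n^{-1/2}).$$
Multiply by $f(x)w_j\sqrt m/\delta$ and sum over $j$. Since $\sum_j|w_j|\le\sqrt p$, this yields (11). $\square$

Padding $w$ with zeros does not change $Z_{n,w}$. Therefore $\mathcal E_n^+(p)\le\mathcal E_n(p)$ are both nonincreasing in $p$. We shall also use that
$$K_n(p)/4\le K_n(p')\le K_n(p)\quad\text{for }p\le p'\le2p.\tag{12}$$

**Proof of Theorem 1: lower bound.** Fix a small $\varepsilon>0$. Choose an interval $[\alpha,\beta]$ in the interior of $\mathbb F(I)$ on which $|q/q(\alpha)-1|\le\varepsilon$. For integers $b$ with $b\delta\in[\alpha,\beta]$, put
$$y_b:=\gamma_{bm}\,q(b\delta)/q(\alpha).$$
These variables are independent. Let $g_b$ be the normal variable associated with $\gamma_{bm}$ by Fact 3(ii).

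On the event $|\gamma_{bm}|\le3\sqrt{\log n}$, we have $|\gamma_{bm}-g_b|\le o(1)(1+|\gamma_{bm}|)$, because $m/\log n\to\infty$. For large $n$, it follows that $|y_b-g_b|\le3\varepsilon(1+|g_b|)$ on this event. Define
$$\eta_b:=(y_b-g_b)1\{|\gamma_{bm}|\le3\sqrt{\log n}\}-e_b,$$
where the constant $e_b$ makes $\eta_b$ centered. Since $\mathbb E(y_b-g_b)=0$, Fact 3(i) and the Cauchy–Schwarz inequality give $|e_b|\le3n^{-2}$. Thus $|\eta_b|\le4\varepsilon(1+|g_b|)$. With probability tending to one, $y_b=g_b+\eta_b+e_b$ for all $b$. The $e_b$ contribute $o(1)$ to any sum $\sum_jw_jy_{b+j}$ with $\|w\|=1$.

Put $\ell:=\lfloor(\beta-\alpha)/(3\nu\delta)\rfloor$. Choose $2\nu$ disjoint stretches $\{b_0+1,\dots,b_0+\ell\}$, with both $b_0\delta$ and $(b_0+\ell)\delta$ in $[\alpha,\beta]$. Fix $p\le p_n$ and set $K:=\ell/(p\log(ep))$. For large $n$,
$$(\beta-\alpha)K_n(p)/4\le K\le K_n(p).$$

Apply Lemma 2 to each stretch, regarded as a cycle, with $d=1$ and with $4\varepsilon$ in place of $\varepsilon$. Call the stretch *good* if the conclusion holds. Only $p-1<\ell/K$ windows wrap around the cycle. Hence, in a good stretch, every unit $w$ admits an index $b\in\{b_0,\dots,b_0+\ell-p\}$ such that
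$$\sum_{j=1}^pw_j(g_{b+j}+\eta_{b+j})\ge(1-C\varepsilon)\sqrt{2\log K}.\tag{13}$$
By Markov's inequality, with probability at least $1-4/K$, at most $\nu$ stretches fail to be good.

To each stretch attach the points $X_{(bm)}$, $b_0\le b\le b_0+\ell-p$. With probability tending to one, all these points belong to $I$ and satisfy $f(X_{(bm)})q(\alpha)\ge1-2\varepsilon$. Different stretches occupy disjoint intervals. A function in $\mathcal W(p)$ is therefore nonconstant on the points of at most $\nu-1$ stretches, and so it is constant on the points of some good stretch. By (13) and Lemma 4,
$$\mathcal E_n^+(p)\ge(1-C\varepsilon)\sqrt{2\log K}-o_{\mathbb P}(1),\tag{14}$$
where the last term does not depend on $p$.

Use this for $p=p_n$ and for the powers of two below $p_n$. Since $K_n(p)\ge(p_n/p)K_n(p_n)$, the exceptional probabilities $4/K$ add up to $O(1/K_n(p_n))=o(1)$. By monotonicity and (12), the bound (14) extends to all $p\le p_n$, with $\log K=(1+o(1))\log K_n(p)$ uniformly. Letting $\varepsilon\downarrow0$ proves the lower bound. $\square$

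**Proof of Theorem 1: upper bound.** Put $H:=\log(n/m)$, which tends to infinity.

Suppose first that $p<H^{10}$. For $p\in\mathcal P_n$, this forces $\nu=1$, and then $\log K_n(p)\sim H$ uniformly. Take $w=(1,0,\dots,0)$. We have
$$Z_{n,w}=-\sqrt{n\delta}\;\frac{f_{n,\delta}-M_\delta}{f}\cdot\frac{f^2}{f_{n,\delta}M_\delta}.$$
By (1) with $a_n=b_n=\delta$, the last factor tends to $1$ uniformly in probability, and $\sup_I|Z_{n,w}|=(1+o_{\mathbb P}(1))\sqrt{2H}$, as required.

By monotonicity and (12), it remains to treat simultaneously the powers of two with $H^{10}/2\le p\le p_n$. There are $O(H)$ of them. Let $W$ be as in Fact 3(iii), and set
$$\ell:=\lfloor n/m\rfloor,\qquad g_b:=m^{-1/2}\{W(bm)-W((b-1)m)\},\quad1\le b\le\ell.$$
For $x\in I$, put $i:=n\mathbb F_n(x)$ and $b:=\lfloor i/m\rfloor$. Let $w$ be any of the vectors $w^{(r)}$ in (9). All estimates below are uniform in $p$, $r$ and $x$.

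The largest oscillation of $W$ over the intervals $[bm,(b+1)m]$, $b\le\ell$, is $O_{\mathbb P}(\sqrt{mH})$. Also $m^{-1/2}\log n\le CH$, as one sees by treating $m\ge\sqrt n$ and $m<\sqrt n$ separately. Hence
$$m^{-1/2}\big|\Gamma_{i+jm}-(i+jm)-W((b+j)m)\big|=O_{\mathbb P}(H).$$
The sequence $w_jq((i+jm)/n)$ has total variation at most $C\operatorname{var}(w)$. Summation by parts in (11), together with (9), gives
$$Z_{n,w}(x)=f(x)\sum_jw_j\,q\Big(\frac{i+jm}n\Big)g_{b+j}+O_{\mathbb P}(\lambda^{1/2}+Hp^{-1/4}),$$
and the remainder is $o_{\mathbb P}(1)$.

Replacing $q((i+jm)/n)$ by $q((b+j)\delta)$ changes the sum by $O_{\mathbb P}(\delta\sqrt{pH})=o_{\mathbb P}(1)$. Next, the variables
$$\sum_jw_j\{q((b+j)\delta)-q(b\delta)\}g_{b+j}$$
are centered Gaussian with variance $O(\lambda^2)$. There are at most $\ell^3$ of them as $b$, $r$ and $p$ vary, so they are uniformly $O_{\mathbb P}(\lambda\sqrt H)$. This is $o_{\mathbb P}(1)$, because $H=\log(1/\lambda)+\log p$ and $\lambda\log(ep)\le1/K_n(p_n)$. Finally, $f(x)q(b\delta)=1+o_{\mathbb P}(1)$. We conclude that
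$$Z_{n,w}(x)=(1+o_{\mathbb P}(1))(T_wg)_b+o_{\mathbb P}(1).\tag{15}$$
No window wraps around here, since $\max\mathbb F(I)<1$.

Split $\{0,\dots,\ell-1\}$ into $\nu$ intervals of length at most $2\ell/\nu$. Since $b$ is a nondecreasing function of $x$, this induces a partition of $I$ into at most $\nu$ intervals. On each of them use the weights provided by Lemma 3, whose parameter $K$ lies between $K_n(p)/2$ and $K_n(p)$. The total exceptional probability is $O(H/\ell)=o(1)$. By (15),
$$\mathcal E_n(p)\le(1+o_{\mathbb P}(1))\big\{\sqrt{2\log K_n(p)}+C\big\}$$
uniformly. This completes the proof of Theorem 1. $\square$

**Proof of Corollary 1.** Take $\nu=1$. The assumptions imply (2), and $\log K_n(p)\sim\log(1/\lambda)$ uniformly over $p\le p_n$.

Apply Lemma 4 and Fact 3(i) to the coordinate vectors, and take convex combinations. This shows that $fS_{n,w}$ and $fS_w$ tend to $1$ in probability, uniformly over $x\in I$, $p\le p_n$ and $w\in\Sigma_p$. Consequently,
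$$\frac{f_{n,w}-M_w}f=-\frac{\|w\|}{\sqrt m}\cdot\frac{Z_{n,w}}{f^2S_{n,w}S_w}=(1+o_{\mathbb P}(1))\frac{\|w\|}{\sqrt m}Z_{n,-w}.$$
The lower bound for $\mathcal E_n^+$, applied to $-w$ and to $w$, gives the lower bound for both signs. Equal weights and (1) give the upper bound. $\square$

**Proof of Corollary 2.** Put $L:=\log(1/\lambda_n)$. If $\kappa<1$, then $\log K_n(p_n)=(1-\kappa+o(1))L$, and (3) applies.

If $\kappa\ge1$, let $p'_n$ be the largest $p\le p_n$ with $K_n(p)\ge L$. It exists because $K_n(1)\ge e^L$. Either $p'_n=p_n$, in which case $\log K_n(p'_n)=o(L)$, or $K_n(p'_n)<4L$ by (12). In both cases, Theorem 1 applied with $p'_n$ gives $\mathcal E_n(p_n)\le\mathcal E_n(p'_n)=o_{\mathbb P}(\sqrt L)$. $\square$
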